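# Unsupervised Neural Fourier Transform: A Sharp Solvability Criterion for Compact Connected Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The unsupervised Neural Fourier Transform (U-NFT) seeks an encoder that linearizes a hidden group action, given only sequences $(x,\,g\circ x,\,g^2\circ x,\dots)$. The group, its action and the velocity $g$ are all unknown. We determine when such data suffice, for smooth faithful actions of compact connected Lie groups on closed connected manifolds, observed without noise. The first frame has full support. The velocity is independent of it and has a density whose support contains a neighborhood of the identity. Competing explanations must use a group and a velocity law of the same kind.

We prove that U-NFT is solvable if and only if there is a single orbit or only finitely many inner automorphisms preserve the velocity law. Under the second condition, sequences of bounded length determine the group, the action and the velocity law. Three frames are enough when generic points have trivial stabilizer. If both conditions fail, two actions produce identical data at every length and share no injective equivariant encoder of finite dimension. Under the finiteness condition we also give label-free objectives whose global minimizers are all equivariant.

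## 1 Introduction

Much of the variation in data comes from transformations that form a group. An equivariant representation turns these transformations into matrices, which can then be decomposed into frequencies. Koyama et al. (2023) call this procedure the Neural Fourier Transform (NFT). Its unsupervised version, U-NFT, receives only short sequences, each moving with its own unknown constant velocity.

Koyama et al. study the existence and uniqueness of equivariant encoders for a given action. They close by asking for a method that is guaranteed to find one. The difficulty is that a sequence never leaves its orbit, while equivariance requires the same matrix to represent the same group element on all orbits. Miyato et al. (2022) observed this agreement experimentally. They proved agreement within an orbit for commutative groups, and agreement across orbits only up to a change of basis.

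Behind the request for a method lies a more basic question. *Do unlabeled sequences contain enough information to determine the symmetry?* We answer it for smooth faithful actions of compact connected Lie groups on closed connected manifolds, under the noiseless data model of Sec 2. The action need not be free or transitive. Our contributions are as follows.

1. We settle the identification problem in this setting (Sec 4).
   - *Solvability.* U-NFT is solvable exactly when there is one orbit or the velocity law has no continuous symmetry under conjugation.
   - *Identification.* Without such a symmetry, finitely many frames determine the group, its nonlinear action and the velocity law.
   - *Rigidity.* Both results rest on a geometric theorem. A continuous deformation of a homogeneous space that preserves its constant-velocity sequences normalizes the acting group.
2. We derive consequences for learning when the velocity law has no such symmetry.
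   - One objective has only correct global minimizers. Under additional regularity, it gives a consistent estimator that is told neither the group nor the latent dimension (Sec 4).
   - For free actions and injective encoders of full row rank, latent prediction on three frames together with one independence constraint is equivalent to equivariance (Sec 4).
   - No fixed number of frames works for all groups (Sec 5).

## 2 Preliminaries

We write $e$ for the unit of a group $G$, $Z(G)$ for its center and $\mathfrak g$ for its Lie algebra. On groups and homogeneous spaces, densities and null sets refer to the invariant probability measure. Appendix A states the classical results that we use.

**Encoders.** Let $G$ act continuously on a compact space $\mathcal X$. An *NFT encoder* is a continuous injective map $\Phi:\mathcal X\to\mathbb R^{a\times m}$, for some finite $a$ and $m$, such that

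$$
\Phi(g\circ x)=M(g)\Phi(x)\qquad(g\in G,\ x\in\mathcal X)\tag{1}
$$

for some $a\times a$ matrices $M(g)$. Injectivity provides a decoder. On the span of $\Phi(\mathcal X)$, the map $M$ is a representation (Koyama et al., 2023, Lemma 3.1). It is continuous, because that span has a basis in $\Phi(\mathcal X)$.

**Data.** A probability measure on a compact connected Lie group is *regular* if it has a density and its support contains a neighborhood of $e$. In particular, all velocities may be small. A *model* $(G,\circ,\mu)$ on $\mathcal X$ consists of a compact connected Lie group, a continuous action and a regular measure. It generates windows $(x_0,\dots,x_T)$ by

$$
x_t=g^t\circ x_0,\qquad x_0\sim p,\quad g\sim\mu\quad\text{independently},\tag{2}
$$

where $p$ has full support.

**Standing assumption.** The space $\mathcal X$ is a closed connected manifold, and the *true* model acts smoothly and faithfully. Frames are observed through an arbitrary topological embedding $\mathcal X\subset[0,1]^D$. Competing models need not be smooth or faithful.

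**The number of frames.** The true action has an open dense set $\mathcal X_0$ of *principal* orbits. These are all isomorphic to one homogeneous space $O$, on which $G$ acts faithfully.

**Lemma 2.1.** *There is a least integer $b\ge1$ such that, for almost every $(g,x)\in G\times O$, only $e$ fixes all of $x,g\circ x,\dots,g^{b-1}\circ x$. If an NFT encoder with $a\times a$ matrices exists, then $b\le a$.*

We prove this in Appendix B. If generic points have trivial stabilizer, then $b=1$.

## 3 The identification problem of U-NFT

Two models are *$T$-equivalent* if they give the same law to $(x_0,\dots,x_T)$. No amount of data distinguishes them, which leads to the following definition.

**Definition 3.1.** U-NFT is *solvable from $T+1$ frames* if one map $\Phi$ is an NFT encoder for every model that is $T$-equivalent to the true one. The matrices in eq.(1) may depend on the model.

There is a natural obstruction. Consider the closed subgroup

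$$
S_\mu=\{c\in G:\ cgc^{-1}\sim\mu\text{ when }g\sim\mu\}\ \supset\ Z(G).
$$

The quotient $S_\mu/Z(G)$ is the group of inner automorphisms that preserve $\mu$. For a continuous map $c:\mathcal X\to G$ that is constant on orbits, define the *twisted action*

$$
g*x=\bigl(c(x)\,g\,c(x)^{-1}\bigr)\circ x.\tag{3}
$$

If $c$ takes values in $S_\mu$, twisting leaves the law of the data unchanged.

Ambiguity can also occur inside one orbit. Left and right multiplication on $G$ produce the same set of sequences, because $xh^t=(xhx^{-1})^tx$. A positive result must control both effects. It must also exclude unrelated groups acting in unrelated ways.

## 4 Theory

**Solvability and identification.** The following is our main result. All proofs for this section are in Appendix C.

**Theorem 4.1.** *Let the true model $(G,\circ,\mu)$ satisfy the standing assumption, and let $T\ge b+1$. Then U-NFT is solvable from $T+1$ frames if and only if the action is transitive or $S_\mu/Z(G)$ is finite. More precisely:*

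*(a) Suppose that $S_\mu/Z(G)$ is finite. For every $T$-equivalent model $(G',*,\mu')$ there is a continuous surjective homomorphism $\pi:G'\to G$ with*

$$
g'*x=\pi(g')\circ x\quad(g'\in G',\ x\in\mathcal X),\qquad \pi_*\mu'=\mu.
$$

*If $G'$ acts faithfully, then $\pi$ is an isomorphism.*

*(b) Suppose that the action is transitive. Then every $T$-equivalent model preserves each $G$-isotypic subspace of $C(\mathcal X,\mathbb C)$.*

*(c) Suppose that the action is not transitive and $S_\mu/Z(G)$ is infinite. Then a second smooth faithful action of $G$, with the same $\mu$, generates the same data at every length. No map is an NFT encoder for both actions.*

Thus, once there are several orbits, solvability depends only on $(G,\mu)$. The action enters only through the number of frames. In case (a), the data determine which motions on different orbits are the same group element, although no sequence connects two orbits. In case (c), no estimator can converge to an NFT encoder under both actions.

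**Rigidity of trajectories.** The main step is to show that the unlabeled sequences on one orbit nearly determine the group. For $G$ acting on $O$, let

$$
\Omega=\{(g^t\circ x)_{t\ge0}:\ g\in G,\ x\in O\}\subset O^{\mathbb N}
$$

be the set of *trajectories*. Homeomorphisms of $O$ act on sequences frame by frame.

**Theorem 4.2.** *Let a compact connected Lie group $G$ act continuously, faithfully and transitively on $O$. Let $(\varphi_s)_{s\in[0,1]}$ be a continuous path of homeomorphisms of $O$, with $\varphi_0=\mathrm{id}$ and $\varphi_s\Omega=\Omega$ for all $s$. Then $\varphi_1G\varphi_1^{-1}=G$.*

The proof has two parts. A degree argument on periodic trajectories shows that $\varphi_1$ preserves the conjugacy class of the velocity. The extremal Fourier coefficients of a trajectory then show that the new velocity does not depend on the starting frame.

**Learning for general actions.** A *candidate* $\vartheta=(\Phi,\Psi,K,\nu)$ consists of continuous maps $\Phi:[0,1]^D\to\mathbb R^a$ and $\Psi:\mathbb R^a\to\mathbb R^D$, a closed connected subgroup $K\subset \mathrm O(a)$, and a regular measure $\nu$ on $K$. Let $A\sim\nu$ be independent of the data, and put

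$$
\mathcal E(\vartheta)=\operatorname{MMD}\Bigl[(\Phi(x_t))_{t\le T},\ (A^t\Phi(x_0))_{t\le T}\Bigr]+\mathbb E\|\Psi\Phi(x_0)-x_0\|.\tag{4}
$$

Here MMD is the maximum mean discrepancy for a Gaussian kernel. It vanishes exactly when the two laws agree (Gretton et al., 2012).

To define an estimator, list the closed connected subgroups of all $\mathrm O(a)$ up to conjugacy. There are countably many. Let $\Theta_j$ consist of the candidates such that:

- $K$ is among the first $j$ groups on the list;
- $\Phi$ and $\Psi$ are $j$-Lipschitz and have norm at most $j$ at the origin;
- the density of $\nu$ is at most $j$, and is at least $1/j$ within distance $1/j$ of the identity.

Given $N$ independent windows, let $\mathcal E_N$ be eq.(4) for their empirical law. Choose the least $j\le N$ with $\min_{\Theta_j}\mathcal E_N\le N^{-1/4}$, and let $\hat\vartheta_N$ be a minimizer in $\Theta_j$. If there is no such $j$, return any candidate.

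**Theorem 4.3.** *Under the standing assumption, let $S_\mu/Z(G)$ be finite and $T\ge b+1$.*

*(a) The minimum of $\mathcal E$ is zero. At every minimizer, $\Phi|_{\mathcal X}$ is an NFT encoder with decoder $\Psi$. On the span of $\Phi(\mathcal X)$, the group $K$ acts as $M(G)\cong G$, and $\nu$ corresponds to $\mu$.*

*(b) Suppose also that $\mathcal X$ is smoothly embedded, and that the density of $\mu$ is bounded above and is bounded away from zero near $e$. Almost surely, the selected $j$ is eventually constant and $\hat\vartheta_N$ approaches the set of zeros of $\mathcal E$ in $\Theta_j$. Convergence is locally uniform for the maps and weak for the measure.*

**Learning for free actions.** For free actions, the search over groups is unnecessary. Following Miyato et al. (2022), estimate the transition by least squares, $M^*=\Phi(x_1)\Phi(x_0)^\dagger$.

**Theorem 4.4.** *Under the standing assumption, let the action be free and $S_\mu/Z(G)$ finite. Let $\Phi:\mathcal X\to\mathbb R^{a\times m}$ be continuous, injective and everywhere of rank $a$. Then $\Phi$ satisfies eq.(1) if and only if*

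1. *$\Phi(x_2)=M^*\Phi(x_1)$ almost surely, and*
2. *$M^*$ is independent of $x_0$.*

*Such encoders exist for suitable $a$ and $m$.*

Condition 1 says that the latent prediction loss vanishes. It is unaffected if $\Phi(x)$ is multiplied on the left by an invertible matrix depending on the orbit, so it cannot suffice alone. Condition 2 can be imposed without labels by a kernel independence penalty (Gretton et al., 2005).

## 5 Examples

**Shifts.** If $G$ is a torus, then $S_\mu/Z(G)$ is trivial and $b=1$. Three frames therefore identify the action for every regular $\mu$. Two frames need not. For a two-dimensional torus acting on itself with uniform velocities, conjugating the action by any area-preserving diffeomorphism leaves the law of pairs unchanged.

**Rotating objects.** Let $G=SO(3)$ act with more than one orbit. Every infinite closed subgroup of $SO(3)$ contains a circle. Hence U-NFT is solvable exactly when $\mu$ has no axis of continuous rotational symmetry.

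For instance, let the rotation vector $\omega$ be a centered nondegenerate Gaussian conditioned on $\|\omega\|<\pi$. Then U-NFT is solvable if and only if the covariance has three distinct eigenvalues. Uniformly random rotations make the problem unsolvable.

**Spheres.** For $SO(n)$ acting on the first factor of $S^{n-1}\times S^1$, we have $b=n-1$. The next result shows that linear growth of the window with $b$ is necessary in general.

**Proposition 5.1.** *Let $T\ge1$ and $n=2T+3$. For this action there is a measure $\mu$ with a smooth positive density such that $S_\mu$ is finite, but U-NFT is not solvable from $T+1$ frames.*

The proof is in Appendix D.

## 6 Related works and discussions

The closest works are Miyato et al. (2022) and Koyama et al. (2023), from which we take the data model, eq.(1) and the estimate $M^*$. For compact commutative Lie groups, the former shows that exact latent prediction makes the transition constant within each orbit. It also shows that continuous transitions with this property are similar across orbits. Theorem 4.4 supplies a condition that turns similarity into equality, and it covers noncommutative groups. Theorem 4.1(c) shows when no condition on the data can do so.

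Higgins et al. (2018) proposed group actions as a foundation for disentanglement. Locatello et al. (2019) and Caselles-Dupré et al. (2019) showed that static observations do not suffice, and the latter advocate interaction with the environment. Keurti et al. (2023) use observed actions. Ahuja et al. (2022) describe the ambiguity of a representation through the symmetries of its mechanisms, and $S_\mu$ plays a related role here. More recently, Soleymani et al. (2026) discover an unknown subgroup of a given group, and Efe and Ozakin (2026) obtain translation equivariance under a symmetry-uniqueness assumption. In our setting no ambient group is supplied, and uniqueness is a conclusion.

For a group acting on itself, Theorem 4.2 is closely related to the classical description of the isometries of a compact Lie group; compare Ochiai and Takahashi (1976). On a general homogeneous space, isometries need not normalize the group, as $G_2\subset SO(7)$ on $S^6$ shows (see Onishchik, 1994). The second part of our proof excludes such cases without a classification. It uses the argument of Blanchard's lemma (1956) on connected groups of holomorphic automorphisms. For $SU(2)$, the product variety that appears is the familiar space $S^2\times S^2$ of oriented great circles (Gluck and Warner, 1983). The estimator in Theorem 4.3 is a standard minimum-distance construction over increasing compact classes.

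## 7 Limitations and Future work

Our guarantees concern identification and global minimizers. We prove no sample-size rate and no convergence of gradient descent, and the general estimator is not computationally efficient. Noise, occlusion and noncompact groups are not covered.

Two restrictions in Theorem 4.1(a) cannot simply be removed. First, its analogue for finite groups is false. For an odd prime $q$, the group $\mathbb Z_q^3$ and the Heisenberg group of exponent $q$ and order $q^3$ generate the same sequences under uniform velocities. In exponential coordinates, both produce uniformly random arithmetic progressions.

Second, competing velocity laws must be restricted. Let $SU(2)$ act on itself, with $\mu$ dominating a positive multiple of Haar measure. Replacing that uniform part by right multiplications gives the same data from a singular law on $SO(4)$. Whether every explanation by a singular law still yields an equivariant encoder, when $S_\mu/Z(G)$ is finite, is left open.

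## A Elements of compact groups and their actions

From here on we often write $gx$ for $g\circ x$. The group $G$ is a compact connected Lie group.

**(F1) Tori.** Every element of $G$ is conjugate into a fixed maximal torus $\mathbb T$, and $\mathbb T$ is its own centralizer. Almost every element *generates* a maximal torus, meaning that its nonnegative powers are dense in one. Elements of finite order are dense, and the solutions of $g^n=e$ form finitely many conjugacy classes. Every element is a positive power of an element in any given neighborhood of $e$.

**(F2) Actions** (Bredon, 1972). Consider a smooth action on a closed connected manifold. The union $\mathcal X_0$ of the principal orbits is open and dense. Its orbit space is connected, and hence so is $\mathcal X_0$. The points with trivial stabilizer form an open set. By the Mostow–Palais theorem, the manifold embeds smoothly and equivariantly in a finite-dimensional orthogonal representation.

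**(F3) Homomorphisms** (Conner and Floyd, 1964). Sufficiently close continuous homomorphisms between compact Lie groups are conjugate. Thus all members of a continuous family with connected parameter space are conjugate.

**(F4) Convolution** (Kawada and Itô, 1940). The convolution powers of a regular measure converge weakly to Haar measure.

**(F5) Isometries** (Myers and Steenrod, 1939). The distance-preserving bijections of a closed connected Riemannian manifold form a compact Lie group.

**(F6) Degree** (Dold, 1972, Ch. VIII, with coefficients in $\mathbb Z_2$). Let $f$ be a proper continuous map between topological manifolds of equal dimension without boundary, with connected target. Suppose that $f^{-1}(V)\to V$ is a homeomorphism for some nonempty open $V$. Then $f$ has degree one modulo two and is surjective.

**(F7) Extremal weights** (Fulton and Harris, 1991). In an irreducible complex representation $V$ of $G$, the weights of maximal length are the Weyl conjugates of the highest weight. They are called *extremal*. Each has multiplicity one and determines $V$ up to isomorphism. Their weight lines lie in one $G$-orbit $\mathcal F\subset\mathbb P(V)$. This orbit is an irreducible projective variety and spans $V$.

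**(F8) Projective varieties** (Mumford, 1976). The closure, in the usual topology, of the image of an irreducible projective variety under a rational map to projective space is an irreducible projective variety. A morphism from an irreducible projective variety to affine space is constant.

## B Proof of Lemma 2.1

Let $G$ act faithfully and transitively on $O$. Define $\tau:G\times O\to\Omega$ by $\tau(g,x)=(g^tx)_{t\ge0}$. We prove a more detailed statement.

**Lemma B.1.**

*(i) Let $\mathbb T$ be a maximal torus. For almost every $x$, only $e$ fixes $\mathbb Tx$ pointwise.*

*(ii) The integer $b$ exists and satisfies the bound of Lemma 2.1.*

*(iii) Let $U$ be the set of $(g,x)$ such that only $e$ fixes $x,\dots,g^{b-1}x$. Then $U$ is open and has full measure. The first $b+1$ frames of a pair in $U$ come from no other pair in $G\times O$. The map $\tau$ takes $U$ homeomorphically onto an open dense subset of $\Omega$.*

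*Proof.* (i) The action on $O$ is real analytic and faithful. Hence each $h\ne e$ has a null fixed set, and each nonzero element of $\mathfrak g$ induces a vector field with a null zero set.

Every nontrivial closed subgroup of $\mathbb T$ contains a nontrivial element of finite order, and $\mathbb T$ has countably many such elements. There are also only finitely many real root planes in $\mathfrak g$. So for almost every $x$, the stabilizer of $x$ meets $\mathbb T$ trivially and its Lie algebra contains no root plane.

Fix such an $x$, and let $H$ be the pointwise stabilizer of $\mathbb Tx$. The torus normalizes $H$. The Lie algebra of $H$ is therefore a sum of root planes and a subspace of $\mathfrak t$, so it is zero. The connected group $\mathbb T$ then centralizes the finite group $H$. Thus $H\subset\mathbb T$, and $H=\{e\}$.

(ii) By (i), (F1) and Fubini's theorem, almost every trajectory has trivial pointwise stabilizer. An NFT encoder exists by (F2). If its matrices have size $a$, the Cayley–Hamilton theorem expresses every $\Phi(g^tx)$ as a linear combination of those with $t<a$. An element fixing the first $a$ frames therefore fixes all frames. This proves existence and $b\le a$.

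(iii) Openness follows from (F2) applied to $O^b$. Suppose that $(h,x)$ and $(g,x)\in U$ have the same first $b+1$ frames. Then $g^{-1}h$ fixes the first $b$ frames, so $h=g$.

The map $\tau$ is closed by compactness, and $\tau(U)=\Omega\setminus\tau(U^c)$. Hence $\tau(U)$ is open and $\tau|_U$ is a homeomorphism onto it. It is dense because $U$ is dense. ∎

## C Proofs of Theorems in Sec 4

### C.1 Rigidity of trajectories

We prove Theorem 4.2. Let $\mathcal A$ be the set of endpoints of all paths as in that theorem. It is a path-connected group. It contains $G$, because $k\,\tau(g,x)=\tau(kgk^{-1},kx)$.

**Lemma C.1.** *For every $\varphi\in\mathcal A$, $g\in G$ and $x\in O$, there is $k\in G$ with*

$$
\varphi(g^tx)=kg^tk^{-1}\varphi(x)\qquad(t\ge0).\tag{5}
$$

*Proof.* By compactness of $G$, the pairs $(g,x)$ with this property form a closed set. By (F1) and Lemma B.1, we may therefore assume that $(g,x)\in U$ and that $g$ has finite order $n$.

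Let $C$ be the conjugacy class of $g$. Then $Y=C\times O$ is a closed manifold, of dimension $d$ say. Let $\Sigma\subset\Omega$ be the set of $n$-periodic trajectories. It contains $\tau(Y)$ and is preserved by $\mathcal A$.

If $(h,y)\in U$ and $\tau(h,y)\in\Sigma$, then $h^n$ fixes every frame, so $h^n=e$. By (F1), $C$ is open in the set of solutions of this equation. Lemma B.1(iii) now shows that $\tau$ maps $Y\cap U$ homeomorphically onto an open subset of $\Sigma$, whose points have no other preimages.

Consider the points of $\Sigma$ that have an open neighborhood in $\Sigma$ homeomorphic to $\mathbb R^d$. Let $\mathcal N$ be the connected component of this set containing $\tau(g,x)$. It is a connected $d$-manifold and is open in $\Sigma$. The map

$$
\tau:Y\cap\tau^{-1}(\mathcal N)\longrightarrow\mathcal N
$$

is a map between $d$-manifolds. It is proper because $Y$ is compact, and it is a homeomorphism over a neighborhood of $\tau(g,x)$. By (F6), $\mathcal N\subset\tau(Y)$.

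Let $(\varphi_s)$ be a path ending at $\varphi$. Each $\varphi_s$ is a homeomorphism of $\Sigma$, so the path $\varphi_s\tau(g,x)$ stays in $\mathcal N$. Its endpoint lies in $\tau(C\times O)$, which is eq.(5). ∎

Fix a bi-invariant Riemannian metric on $G$, and let $|g|$ be the distance from $e$. The quotient Riemannian distance on $O$ is

$$
\operatorname{dist}(x,y)=\min\{|g|:gx=y\}.
$$

By eq.(5) with $t=1$, neither $\varphi$ nor $\varphi^{-1}$ increases this distance. Thus $\mathcal A$ consists of isometries. By (F5), its closure $L$ is a compact connected Lie group containing $G$. Compactness of $G$ extends Lemma C.1 to every element of $L$.

The conjugating element in eq.(5) may still depend on $x$. We now remove this dependence.

*Proof of Theorem 4.2.* We show that $L$ normalizes $G$.

**Step 1: Fourier coefficients.** Fix a maximal torus $\mathbb T\subset G$. Apply eq.(5) to a generator of $k\mathbb Tk^{-1}$. For every $\ell\in L$, $k\in G$ and $x\in O$, we obtain $k'\in G$ with

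$$
\ell(ksk^{-1}x)=k's\,k'^{-1}\ell x\qquad(s\in\mathbb T).\tag{6}
$$

Apply (F2) to $L$, complexify and decompose. This gives finitely many irreducible unitary representations $W$ of $L$, with nonzero $L$-equivariant maps $\iota_W:O\to W$ that together separate points. Each $\iota_W(O)$ spans $W$.

For a weight $\lambda$ of $\mathbb T$ in $W$, let $P_\lambda$ be the projection onto its weight space. Define

$$
c_\lambda(k,x)=\int_{\mathbb T}\overline{\lambda(s)}\,\iota_W(ksk^{-1}x)\,ds=kP_\lambda k^{-1}\iota_W(x).
$$

Equation (6) gives

$$
\ell\,c_\lambda(k,x)=c_\lambda(k',\ell x),\tag{7}
$$

with the same $k'$ for all $W$ and $\lambda$.

**Step 2: Extremal coefficients form a product.** Fix $W$, and choose a weight $\lambda$ of maximal length in $W$. By (F7), all irreducible $G$-summands containing $\lambda$ are isomorphic to one representation $V$, in which $\lambda$ is extremal. Write their sum as $V\otimes E$, with $G$ acting trivially on $E$. The $\lambda$-weight space is $v_\lambda\otimes E$ for a unit vector $v_\lambda\in V$.

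Fix $o\in O$, and write the component of $\iota_W(o)$ in $V\otimes E$ as $\sum_i v_i\otimes e_i$. This component is nonzero, since the $G$-orbit of $\iota_W(o)$ spans $W$. Define a nonzero antilinear map $z:V\to E$ by $z(u)=\sum_i\langle u,v_i\rangle e_i$, where inner products are antilinear in the first argument. Then

$$
c_\lambda(k,ho)=kv_\lambda\otimes z(h^{-1}kv_\lambda)\qquad(k,h\in G).\tag{8}
$$

Let $\mathcal F=G[v_\lambda]$. Let $\mathcal Z\subset\mathbb P(E)$ be the closure of

$$
\{[z(u)]:\ [u]\in\mathcal F,\ z(u)\ne0\}.
$$

This set is nonempty because $\mathcal F$ spans $V$. By (F8), applied to the complex conjugate of $\mathcal F$, the set $\mathcal Z$ is an irreducible projective variety.

In eq.(8), the elements $k$ and $h^{-1}k$ vary independently. Therefore the closure of the set of lines spanned by nonzero $c_\lambda(k,x)$ is the Segre product

$$
\mathcal F\times\mathcal Z\subset\mathbb P(V\otimes E)\subset\mathbb P(W).
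$$

By eq.(7), $L$ preserves this variety. It preserves its span as well, so irreducibility gives $W=V\otimes E$. Equation (8) holds for every extremal weight of $V$, with the same $\mathcal F$, $z$ and $\mathcal Z$.

**Step 3: The first factor moves independently of the second.** For $\ell\in L$ and $[u]\in\mathcal F$, consider the morphism

$$
\mathcal Z\to\mathbb P(V),\qquad \zeta\mapsto\operatorname{pr}_1\bigl(\ell([u],\zeta)\bigr).
$$

If $\ell$ is close enough to the identity, its image lies in the affine chart of lines not orthogonal to $u$. By compactness, one neighborhood of the identity works for all $[u]$ and all of the finitely many $W$. Fix $\ell$ in that neighborhood.

By (F8), the morphism is constant. Call its value $\bar\ell[u]$. Equations (7) and (8) give, for every $W$ and every extremal $\lambda$,

$$
k'[v_\lambda]=\bar\ell\bigl(k[v_\lambda]\bigr)\quad\text{whenever }c_\lambda(k,x)\ne0.\tag{9}
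$$

The right side does not involve $x$.

**Step 4: Extremal lines determine the velocity.** Fix $k$. Each $c_\lambda(k,\cdot)$ in eq.(9) is a nonzero real analytic function. Hence all of them are nonzero on a dense set $O_k\subset O$. Take two points of $O_k$, with corresponding elements $k'_1,k'_2$ in eq.(6). By eq.(9), the element $q=k_1'^{-1}k'_2$ fixes every extremal line $[v_\lambda]$.

The functional $\xi\mapsto\langle v_\lambda,\xi v_\lambda\rangle$ on $\mathfrak g$ equals $d\lambda$ on $\mathfrak t$ and vanishes on the root planes. It is invariant under $q$. Identifying weights with vectors in $\mathfrak t$, we see that $\operatorname{Ad}(q)$ fixes all these extremal weights.

The group $G$ acts faithfully on the sum of the $W$. So each simple factor acts nontrivially on some $V$. The span of the extremal weights of that $V$ contains the Cartan subalgebra of the factor. Indeed, the difference between a weight and a suitable reflection of it is a nonzero multiple of a root of the factor, and the Weyl conjugates of that root span this subalgebra.

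Since $\operatorname{Ad}(q)$ also fixes the center of $\mathfrak g$, it fixes all of $\mathfrak t$. Hence $q\in\mathbb T$.

It follows that one $k'$ works in eq.(6) for all $x\in O_k$, and by continuity for all $x\in O$. Thus

$$
\ell(ksk^{-1})\ell^{-1}=k's\,k'^{-1}\in G\qquad(s\in\mathbb T).
$$

As $k$ was arbitrary, $\ell G\ell^{-1}\subset G$. A neighborhood of the identity generates the connected group $L$, so $L$ normalizes $G$. ∎

### C.2 Identification on one orbit

**Lemma C.2.** *Let $G$ and $G'$ be compact connected Lie groups of homeomorphisms of $O$. Suppose that both are transitive and that they have the same set of trajectories. Then:*

*(i) Each group normalizes the other.*

*(ii) Every simple factor of $G$ is contained in $G'$ or commutes with $G'$.*

*(iii) If every simple factor of $G$ is contained in $G'$, then $G=G'$.*

*Proof.* Each group is path-connected and preserves the common set $\Omega$, so Theorem 4.2 gives (i). The product $Q=GG'$ is a closed connected subgroup of the group $L$ above. Its Lie algebra is the sum of the ideals $\mathfrak g$ and $\mathfrak g'$. An ideal in a compact Lie algebra is a sum of simple ideals and a central subspace. This gives (ii).

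For (iii), we first compare dimensions and ranks. By Lemma B.1(iii), $\Omega$ has open dense subsets that are manifolds of dimensions $\dim G+\dim O$ and $\dim G'+\dim O$. These subsets intersect, so $\dim G=\dim G'$. By Lemma B.1(i), the rank of either group is the largest dimension of the closure of the frames of a trajectory. So the ranks agree too.

The two groups therefore have equally many roots. Under the hypothesis of (iii), they must have the same simple factors. Hence $Q=GZ$, where $Z$ is the identity component of $Z(Q)$.

Let $g$ generate a maximal torus $\mathbb T$ of $G$. Then $\mathbb TZ$ is a maximal torus of $Q$. By Lemma B.1(i) for $Q$, choose $x$ such that only the identity fixes $\mathbb TZx$ pointwise. Some $g'\in G'$ has the same trajectory from $x$ as $g$. The element $g^{-1}g'$ fixes every frame, so it fixes $\mathbb Tx$ pointwise. It commutes with $Z$, so it fixes $\mathbb TZx$ pointwise. Thus $g=g'\in G'$.

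Such elements $g$ are dense in $G$. Hence $G\subset G'$, and equality follows from the dimensions. ∎

**Lemma C.3.** *Let $(G',*,\mu')$ be $T$-equivalent to the true model, with $T\ge b+1$. Every principal $G$-orbit $O$ is a $G'$-orbit, and the two actions have the same invariant probability measure $\sigma$ on it. Started from $\sigma$, the models have the same law on $O^{\mathbb N}$. They also have the same set of trajectories in $O$.*

*Proof.* In either model, the conditional law of the window given $x_0=x$ is weakly continuous in $x$. Since $p$ has full support, the two conditional laws agree for every $x$. In particular,

$$
(\operatorname{supp}\mu)\circ x=(\operatorname{supp}\mu')*x\qquad(x\in\mathcal X).
$$

Iterating and using (F1), we find that the orbits agree.

The $G'$-invariant probability measure on $O$ is unchanged by one step of the common transition kernel. It is therefore unchanged by every convolution power of $\mu$. By (F4), it is $G$-invariant.

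Both processes started from $\sigma$ are stationary, and their first $b+2$ frames have the same law. By Lemma B.1(iii) and absolute continuity of $\mu$, there is a Borel map $F$ such that

$$
x_{b+1}=F(x_0,\dots,x_b)
$$

almost surely in the true process. The same identity holds in the other process. By stationarity, it holds at every time in both. Hence their laws on $O^{\mathbb N}$ agree.

The support of this law is $\tau(\operatorname{supp}\mu\times O)$. By (F1), subsampling its elements as $(x_{nt})_{t\ge0}$, for all $n\ge1$, yields exactly the trajectories of $G$. The same holds for $G'$. ∎

### C.3 Identification across orbits

*Proof of Theorem 4.1(a).* Let $O$ be a principal orbit. Let $G'_O$ be the image of $G'$ in the homeomorphism group of $O$. The image of $\mu'$ is regular on $G'_O$. By Lemma C.3, we may apply Lemma C.2 to $G$ and $G'_O$.

Suppose that a simple factor $H$ of $G$ commutes with $G'_O$. Each $k\in H$ preserves $\sigma$, so it preserves the stationary law of the competing model. It therefore preserves that of the true model. But $k$ sends $\tau(g,x)$ to $\tau(kgk^{-1},kx)$, and $\tau$ is injective on a set of full measure. Hence $k\in S_\mu$. Thus $H\subset S_\mu$, contradicting the finiteness of $S_\mu/Z(G)$.

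Lemma C.2 now gives $G'_O=G$. So for each $x\in\mathcal X_0$ there is a continuous surjective homomorphism $\pi_x:G'\to G$ with

$$
g'*(h\circ x)=\pi_x(g')h\circ x\qquad(h\in G).\tag{10}
$$

Equality of the stationary laws and almost everywhere injectivity of $\tau$ give $(\pi_x)_*\mu'=\mu$.

Since $G$ is faithful on principal orbits, eq.(10) determines $\pi_x(g')$ uniquely. The map $(x,g')\mapsto\pi_x(g')$ has closed graph and compact target, so it is continuous. By (F2) and (F3), all $\pi_x$ are conjugate to one of them, say $\pi$.

Write $\pi_x=c_x\pi c_x^{-1}$. Both homomorphisms send $\mu'$ to $\mu$, so $c_x\in S_\mu$. The continuous map $x\mapsto\pi_x$ therefore takes finitely many values. It is constant because $\mathcal X_0$ is connected.

Thus $g'*x=\pi(g')\circ x$ on $\mathcal X_0$, and by density on $\mathcal X$. The kernel of $\pi$ acts trivially, so it is trivial when $G'$ acts faithfully. ∎

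In this case, any NFT encoder supplied by (F2) serves all equivalent models. So U-NFT is solvable.

*Proof of Theorem 4.1(b).* Here $\mathcal X=O$. By Lemmas C.2 and C.3, the image of $G'$ normalizes $G$. It is connected, so by (F3) it induces inner automorphisms of $G$. Inner automorphisms preserve the isomorphism class of every representation. Hence $G'$ preserves each $G$-isotypic subspace of $C(\mathcal X,\mathbb C)$. ∎

These subspaces are finite-dimensional because the action is transitive. By (F2), the sum of finitely many of them separates points. The real and imaginary parts of a basis of that sum form an NFT encoder for every equivalent model. So U-NFT is solvable in this case too.

### C.4 Impossibility

**Lemma C.4.** *Suppose that the true action is not transitive, and let $\xi\in\mathfrak g$ be noncentral. There is a smooth invariant function $u:\mathcal X\to\mathbb R$ such that the twist (3) with $c(x)=\exp(u(x)\xi)$ is smooth and faithful, and shares no NFT encoder with the true action.*

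*Proof.* Averaging a function that separates two orbits gives a nonconstant smooth invariant $u$. Its range is an interval, and we shift it to contain zero. The twist is smooth, and it is faithful on each principal orbit. By density of $\mathcal X_0$, choose $y_j\in\mathcal X_0$ with $0\ne u(y_j)\to0$.

Choose $g$ with $\operatorname{Ad}(g)\xi\ne\xi$, and put

$$
h_j=c(y_j)\,g\,c(y_j)^{-1}g^{-1}.
$$

Then $h_j\to e$. Also $h_j\ne e$ for large $j$, because $s\mapsto e^{s\xi}ge^{-s\xi}g^{-1}$ has nonzero derivative at zero.

Suppose that $\Phi$ is an NFT encoder for both actions. Let $M$ and $M'$ be the two representations on the span of $\Phi(\mathcal X)$. The subspace $V_j$ spanned by $\Phi(Gy_j)$ is invariant under both, and

$$
M'(g)M(g)^{-1}\big|_{V_j}=M(h_j)\big|_{V_j}.
$$

For large $j$, the right side is not the identity, since $\Phi$ is injective and $G$ is faithful on $Gy_j$. It is diagonalizable over $\mathbb C$, so it has an eigenvalue $\lambda_j\ne1$. Since $M(h_j)\to I$, we have $\lambda_j\to1$.

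The single finite-dimensional operator $M'(g)M(g)^{-1}$ then has infinitely many eigenvalues, a contradiction. ∎

*Proof of Theorem 4.1(c).* The compact Lie group $S_\mu/Z(G)$ is infinite, so the Lie algebra of $S_\mu$ contains a noncentral $\xi$. Apply Lemma C.4. Given $x_0$, the twisted sequence is the true sequence with velocity $c(x_0)gc(x_0)^{-1}$. This velocity again has law $\mu$, so the data agree at every length. ∎

### C.5 Learning for general actions

*Proof of Theorem 4.3.* (a) Take an equivariant embedding from (F2), with $K=M(G)$ and $\nu=M_*\mu$. Extend the embedding and its inverse by Tietze's theorem. This gives a zero of $\mathcal E$.

Conversely, let $\mathcal E(\vartheta)=0$. Continuity and full support give $\Psi\Phi=\mathrm{id}$ on $\mathcal X$. Equality of the laws gives $A\Phi(\mathcal X)\subset\Phi(\mathcal X)$ for $A\in\operatorname{supp}\nu$, and by (F1) for all $A\in K$. Hence

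$$
A*x=\Psi(A\Phi(x))
$$

defines a $T$-equivalent model. Theorem 4.1(a) yields a surjective homomorphism $\pi:K\to G$ with $\pi_*\nu=\mu$ and $A\Phi(x)=\Phi(\pi(A)\circ x)$. So $\pi(A)$ and the restriction of $A$ to the span of $\Phi(\mathcal X)$ determine each other. This proves (a).

(b) A smooth embedding of the compact submanifold $\mathcal X$ is bi-Lipschitz. It and its inverse therefore have Lipschitz extensions. After an orthogonal change of latent basis, the zero constructed above lies in some $\Theta_j$. Let $j_*$ be the least index for which $\Theta_j$ contains a zero.

Each $\Theta_j$ is compact, by the Arzelà–Ascoli theorem and weak compactness. The MMD term in eq.(4) is the norm of the mean of a bounded Hilbert-space-valued function of the window. This function and the reconstruction error are jointly continuous in the candidate and the window. Thus $\mathcal E$ is continuous on $\Theta_j$. The strong law of large numbers, applied on finite nets, shows that almost surely $\mathcal E_N\to\mathcal E$ uniformly on every $\Theta_j$.

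For $j<j_*$ we have $\min_{\Theta_j}\mathcal E>0$, so these indices are eventually rejected. At a fixed zero in $\Theta_{j_*}$, the reconstruction error vanishes. There the empirical MMD has expectation $O(N^{-1/2})$, and changing one window changes it by $O(1/N)$. McDiarmid's inequality and the Borel–Cantelli lemma show that it is eventually below $N^{-1/4}$, almost surely.

Hence $j_*$ is eventually selected, and $\mathcal E(\hat\vartheta_N)\to0$. Compactness and continuity finish the proof. ∎

### C.6 Learning for free actions

*Proof of Theorem 4.4.* If eq.(1) holds, full row rank gives $M^*=M(g)$. Both conditions follow.

Conversely, assume both conditions and put $F_x(g)=\Phi(gx)\Phi(x)^\dagger$. This is jointly continuous in $x$ and $g$. By condition 1 and continuity,

$$
\Phi(g^2x)=F_x(g)\Phi(gx)\qquad(x\in\mathcal X,\ g\in\operatorname{supp}\mu).
$$

The row spaces of $\Phi(g^2x)$ and $\Phi(gx)$ therefore agree. By (F1), the row space is constant on each orbit. Thus $\Phi(gx)=F_x(g)\Phi(x)$ for all $g\in G$, and $F_x(g)$ is invertible. The map $F_x$ is injective, because $\Phi$ is injective and the action is free.

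For $g\in\operatorname{supp}\mu$ we have $F_{gx}(g)=F_x(g)$, and hence $F_x(g^t)=F_x(g)^t$ for $t\ge0$. By (F1), the last identity extends to all $g\in G$. Apply it with $t=2$ at the point $hx$, taking $g=kh^{-1}$. Since $F_{hx}(kh^{-1})=F_x(k)F_x(h)^{-1}$, we obtain

$$
F_x(kh^{-1}k)=F_x(k)F_x(h)^{-1}F_x(k).\tag{11}
$$

By condition 2 and continuity, the measure $(F_x)_*\mu$ is the same for every $x$. The set $F_x(G)$ consists of the positive powers of the matrices in its support. So this set is also independent of $x$.

Fix $x$ and define $\theta_y=F_x^{-1}\circ F_y$, where $F_x^{-1}$ is the inverse map on $F_x(G)$. This is a continuous family of homeomorphisms of $G$, with $\theta_x=\mathrm{id}$. Each $\theta_y$ fixes $e$ and preserves $\mu$.

The trajectories of left multiplication on $G$ are exactly the sequences satisfying $h_{t+2}=h_{t+1}h_t^{-1}h_{t+1}$. By eq.(11), $\theta_y$ and its inverse preserve them. Since $\mathcal X$ is path-connected, Theorem 4.2 shows that $\theta_y$ normalizes the left translations. It fixes $e$, so it is an automorphism of $G$. By (F3), it is inner.

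Only finitely many inner automorphisms preserve $\mu$. Hence $\theta_y=\mathrm{id}$ for all $y$, and $M=F_x$ satisfies eq.(1).

For existence, cover the principal bundle $\mathcal X\to\mathcal X/G$ by finitely many invariant open sets $U_i$ with continuous equivariant maps $\gamma_i:U_i\to G$. Take a subordinate invariant partition of unity $(\eta_i)$ and a faithful orthogonal representation $\rho$. Let $r_0=1$, and let $r_1,\dots,r_D$ be the observation coordinates. Define $\Phi(x)$ by concatenating horizontally the blocks

$$
\eta_i(x)\,r_j\bigl(\gamma_i(x)^{-1}x\bigr)\,\rho(\gamma_i(x)),
$$

each extended by zero outside $U_i$.

This map satisfies eq.(1) with $M=\rho$. If $\eta_i(x)>0$, the block $(i,0)$ is invertible and determines both $\eta_i(x)$ and $\gamma_i(x)$. The remaining blocks with that $i$ determine $\gamma_i(x)^{-1}x$. Thus $\Phi$ is injective and has full row rank. ∎

## D Proof of Proposition 5.1

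Let $\rho$ be the representation of $SO(n)$ on $\Lambda^{T+1}\mathbb R^n$. Since $n$ is odd, $\rho$ is faithful and absolutely irreducible. Choose a real diagonal matrix $B$ with distinct entries, small enough that

$$
d\mu(g)=\bigl(1+\operatorname{tr}(B\rho(g))\bigr)\,dg
$$

has a positive density. This is a probability measure because $\rho$ has mean zero.

The matrices $\rho(g)$ span the full matrix algebra. So $c\in S_\mu$ forces $\rho(c)$ to commute with $B$. Then $\rho(c)$ is diagonal and orthogonal, which shows that $S_\mu$ is finite.

Fix $x_0$ and draw $g$ from Haar measure. Given $x_0,\dots,x_t$, the element $g$ is uniform on a left coset of the pointwise stabilizer of $x_0,\dots,x_{t-1}$. This follows by induction, since revealing $x_{t+1}=gx_t$ selects a coset of the subgroup that also fixes $x_t$.

For $t=T$, this stabilizer contains a conjugate of $SO(T+3)$. That subgroup has no nonzero fixed vector in

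$$
\Lambda^{T+1}\bigl(\mathbb R^T\oplus\mathbb R^{T+3}\bigr)=\bigoplus_{j=1}^{T+1}\Lambda^{T+1-j}\mathbb R^T\otimes\Lambda^j\mathbb R^{T+3}.
$$

Consequently $\mathbb E[\rho(g)\mid x_0,\dots,x_T]=0$. The measure $\mu$ and all its conjugates therefore give the same window law as Haar measure.

Every twist (3) is thus $T$-equivalent to the true model. Lemma C.4 provides a twist that shares no NFT encoder with it. ∎
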